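# Smoothing Quantum Data with Finite Memory – Limits for Quantum Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Bondarenko, Salzmann and Schmiesing trained quantum recurrent neural networks to smooth a stream of qubit phases, and asked for an analytic estimate of the gain from memory. We give one for noiseless networks, independent uniform phases and the long-run mean fidelity. At their smoothing parameter $\alpha=0.4$, the best feed-forward fidelity is $0.8619$ and the best recurrent fidelity lies between $0.8784$ and $0.8798$. Our main result concerns the slow limit $\alpha\to0$. There, the best $d$-dimensional memory misses a fraction $(9+4\sqrt5)^{-d}$ of the gain, up to a factor polynomial in $d$. In the same limit we find the sharp rate for every stable linear filter of finite order, in terms of its Hankel singular values. For slow smoothing, one memory qubit secures more than 78% of the gain, while a classical memory with $o(\alpha^{-1/2})$ states secures a vanishing fraction.**

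## Introduction

A quantum recurrent neural network (QRNN) applies one channel repeatedly to a memory and a stream of quantum inputs. Ref. [1] built such networks from dissipative quantum perceptrons [2] and trained them as filters for interferometric data. For exponential smoothing, memory gave a small improvement in simulations. The authors estimated the feed-forward fidelity heuristically and left the size of the improvement as an open problem.

We bound this improvement from both sides and then determine how much memory it takes. For slow filters, we prove a lower bound that applies to every QRNN of a given memory dimension $d$. We also construct networks that match it up to a factor polynomial in $d$.

Memory advantages of quantum devices are known in other settings. Hellman and Cover showed that a classical automaton needs many states to detect a small bias in a coin [3], and Aaronson and Drucker showed that a slowly rotating qubit suffices [4]. Their mechanism underlies our separation, and our classical bound uses the Markov chain tree theorem as Leighton and Rivest did [5]. For the simulation of stochastic processes, there are unbounded advantages in memory entropy [6] and entropic lower bounds for exact recurrent models [7].

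The closest result on dimension that we know is due to Wang [8]. Simulating Ornstein–Uhlenbeck dephasing to error $\epsilon$ on a fixed time window takes dimension $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$, and a truncated oscillator achieves this. We also truncate oscillators. However, our memory is driven by inputs and runs forever, the scaling is different, and we determine the leading constant.

Our lower bound uses Hayashi's inequality for source coding [9]. Our networks start from passive linear quantum systems [10] and the repeated-interaction limit [11]. Hankel singular values are a standard tool for reducing the number of real state variables of a filter [12,13]. Here they govern the dimension of a Hilbert space.

## Results

**The task.** Write $|\phi\rangle=(|{\downarrow}\rangle+e^{i\phi}|{\uparrow}\rangle)/\sqrt2$, so that $|\phi\rangle\langle\phi|=\frac12(I+X\cos\phi+Y\sin\phi)$ with Pauli matrices $X,Y$. The input at time $t\ge1$ is one copy of $|\phi_t\rangle$, where the $\phi_t$ are independent and uniform on $[-\pi,\pi]$. The label is $|\psi_t\rangle$ with

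$$\psi_t=\sum_{k=0}^{t-1}w_k\phi_{t-k},\qquad w_k\in(-1,1),\qquad \sum_k|w_k|<\infty .$$

Exponential smoothing is the case $w_k=\alpha(1-\alpha)^k$. This is the task of [1], apart from an initial transient.

A QRNN $\mathcal N$ consists of an initial state on $\mathbb C^d$ and a channel from memory and input qubit to memory and output qubit. We allow every channel, as the architecture of [1] does when its hidden layers are large enough. Only the memory passed between steps counts towards $d$. It is *classical* if it is dephased in a fixed basis before every step.

If $\rho_t^{\rm out}$ is the reduced state of output $t$, the long-run local cost is

$$C(\mathcal N)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\langle\psi_t|\rho^{\rm out}_t|\psi_t\rangle .$$

As in [1], this cost is to be maximised. Let $C_d$ be its supremum at dimension $d$, let $C_d^{\rm cl}$ be the supremum with classical memory, and let $C_\infty=\sup_dC_d$. Feed-forward networks have $d=1$.

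**The gain from memory.** Define

$$s(w)=\frac{\sin\pi w}{\pi w},\qquad \kappa(w)=s(w)\frac{\sqrt{1-w^2+w^4}}{1-w^2},$$

$$\mu(w)=s(w)\cdot\begin{cases}\sqrt{(1-w^2)/(1-2w^2)},&w^2+|w|\le1,\\ |w|/(1-|w|),&\text{otherwise.}\end{cases}$$

**Theorem 1.** *For every filter as above,*

$$2C_1-1=\mu(w_0)\prod_{k\ge1}s(w_k),\qquad \prod_{k\ge0}\kappa(w_k)\le2C_\infty-1\le\prod_{k\ge0}\mu(w_k).$$

*The lower bound is approached by networks with classical memory.*

For smoothing with $\alpha=0.4$, the products give

$$C_1=0.8619\ldots,\qquad 0.8784\le C_\infty\le0.8798 .$$

The first number agrees with the feed-forward fidelity of about $0.86$ observed in [1]. The upper bound treats each output as if it were the only one. Hence the competition between outputs for unclonable inputs costs less than $0.0014$ in this example.

**Slow filters with quantum memory.** A *slow filter of order $r$* is a family

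$$w_k=\alpha\,c^T(I+\alpha A)^ku,\qquad\alpha\to0,$$

where $u,c\in\mathbb R^r$ and $A$ is a real matrix whose eigenvalues have negative real part. We take $r\ge1$ minimal for the impulse response $h(\tau)=c^Te^{\tau A}u$, and write $\|h\|^2=\int_0^\infty h^2$. Exponential smoothing has $r=1$ and $h(\tau)=e^{-\tau}$. Constants in $O(\cdot)$ may depend on $h$.

Expanding the products in Theorem 1 gives

$$1-C_1=\frac{\pi^2}{12}\alpha\|h\|^2+O(\alpha^2),\qquad C_\infty-C_1=\frac14\alpha\|h\|^2+O(\alpha^2).\tag{1}$$

In the limit, memory therefore removes exactly the fraction $3/\pi^2$ of the infidelity. The part of this gain that dimension $d$ misses is the *gap*

$$g_d=\frac{C_\infty-C_d}{C_\infty-C_1}.$$

Let $\underline g_d$ and $\overline g_d$ be its lower and upper limits as $\alpha\to0$ at fixed $d$.

**Theorem 2.** *For exponential smoothing, every $d\ge1$ and $\lambda=9-4\sqrt5=(9+4\sqrt5)^{-1}$,*

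$$\frac{8\lambda^d}{\ln(2d)}\le\underline g_d\le\overline g_d\le d^2\,\frac{(1-\lambda)\lambda^{d-1}}{1-\lambda^d}.$$

In this limit, one memory qubit secures more than 78% of the gain and two secure more than 99.7%. Box 1 gives the networks.

> **Box 1: One step of the filter network**
>
> The data are a memory operator $J$, an anti-Hermitian memory operator $K$ and a Lindblad generator $\mathcal L'$. Put $e_0=|\phi{=}0\rangle$ and $e_1=-i|\phi{=}\pi\rangle$.
>
> **1. Emit:** Create the output with the isometry $v\mapsto\sqrt{I-\alpha J^\dagger J}\,v\otimes e_0+\sqrt\alpha\,Jv\otimes e_1$.
>
> **2. Absorb:** Measure $Y$ on the input. On outcome $y=\pm1$, apply $e^{y\sqrt\alpha K}$ to the memory.
>
> **3. Relax:** Apply $e^{\alpha\mathcal L'}$ to the memory.
>
> For smoothing, let $b=\sum_{n=1}^{d-1}\sqrt n\,|n-1\rangle\langle n|$ and take
> $$J=\sqrt{\tfrac{2}{1-\lambda^2}}\,(b+\lambda b^\dagger),\qquad K=\tfrac14(J^\dagger-J),\qquad\mathcal L'=0.$$

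Without truncation, the memory would hold the running average in the amplitude of a coherent state. Its mean state would be a squeezed thermal state with eigenvalue ratio $\lambda$. We truncate in the eigenbasis of that state. The same eigenvalues describe the ensemble of future outputs that any memory must encode, which explains why the two bounds match.

This picture extends to all slow filters. The *Hankel singular values* $\sigma_1,\dots,\sigma_r$ are the nonzero singular values of the integral operator with kernel $h(\tau+\tau')$ on $L^2(0,\infty)$. Put

$$\lambda_i=\frac{\sigma_i^2}{\big(1+\sqrt{1+\sigma_i^2}\big)^2},\qquad\varepsilon_i=-\ln\lambda_i .\tag{2}$$

Smoothing has $\sigma_1=1/2$ and $\lambda_1=\lambda$.

**Theorem 3.** *For every slow filter of order $r$, both $-\ln\underline g_d$ and $-\ln\overline g_d$ equal*

$$\big(r!\,\varepsilon_1\cdots\varepsilon_r\,d\big)^{1/r}+O(\log d)\qquad(d\to\infty).$$

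Thus, in the slow limit, a gap $g$ takes $r\log_2\ln(1/g)+O(1)$ memory qubits as $g\to0$.

**Slow filters with classical memory.** Define $g_d^{\rm cl}$ like $g_d$, with $C_d^{\rm cl}$ in place of $C_d$.

**Theorem 4.** *For every slow filter, $g_d^{\rm cl}\to1$ if $\alpha\to0$ and $d=o(\alpha^{-1/2})$. For exponential smoothing, uniformly in $d$,*

$$\frac23\,\frac{\alpha(d^2-1)}{(1+\alpha d^2/4)^2}-O(\sqrt\alpha)\le1-g_d^{\rm cl}\le8\alpha(d-1)^2+O(\sqrt\alpha).$$

For smoothing, a classical memory therefore needs order $\alpha^{-1/2}$ states to secure any fixed fraction of the gain. About $2\alpha^{-1/2}$ states secure at least two thirds in the limit.

## Discussion

The small improvement seen in [1] is a property of the task: at $\alpha=0.4$, no network gains more than $0.018$ over the best feed-forward one. A large classical memory comes close to this limit. For slow filters, the benefit of quantum memory is its size, which stays bounded as the averaging time grows.

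Our results concern optimal noiseless networks, and we do not show that training finds them. Theorems 2 and 3 take $\alpha\to0$ at fixed $d$, and Theorem 1 leaves a narrow interval at fixed $\alpha$. What is the exact value of $C_\infty$ there? Which power of $d$ multiplies $\lambda^d$? How much noise can the network of Box 1 tolerate?

## Appendix A: Optimising the cost without memory and with unlimited memory

The limit defining $C$ exists. Indeed, keeping only $n$ terms of $\psi_t$ changes the fidelity by at most $\pi\sum_{k\ge n}|w_k|$. The truncated mean fidelity is a fixed linear function of the mean memory state at time $t-n$. These states are iterates of a channel, so their time averages converge.

Let $\Lambda_t$ be the channel from the first $t$ inputs to output $t$. Put $W_t=\Lambda_t^*(X-iY)$, so that $\|W_t\|\le2$. Independence of the phases gives

$$2\,\mathbb E\langle\psi_t|\rho_t^{\rm out}|\psi_t\rangle-1=\operatorname{Re}\operatorname{tr}\Big[W_t\bigotimes_{k<t}R(w_k)\Big],\tag{A1}$$

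where factor $k$ acts on input $t-k$ and, with $s=s(w)$,

$$R(w)=\mathbb E\,e^{iw\phi}|\phi\rangle\langle\phi|=\tfrac12(sI+pX+iqY),\qquad p=\frac{w^2s}{1-w^2},\quad q=\frac{ws}{1-w^2}.$$

Say that $P$ *dominates* $R$ if $\begin{pmatrix}P&R\\R^\dagger&P\end{pmatrix}\ge0$. This condition is dual to Ando's description of the numerical radius [14].

**Lemma 1.**

1. *If $P$ dominates $R$, then $\operatorname{Re}\operatorname{tr}[\Lambda^*(X-iY)R]\le\operatorname{tr}P$ for every channel $\Lambda$ with qubit output.*
2. *If $P_j$ dominates $R_j$ for $j=1,2$, then $P_1\otimes P_2$ dominates $R_1\otimes R_2$.*
3. *$R(w)$ is dominated by an operator of trace $\mu(w)$.*

*Proof.* For 1, the block matrix with entries $\Lambda^*(|i\rangle\langle j|)$, $i,j\in\{\downarrow,\uparrow\}$, is positive. Take its trace against $\begin{pmatrix}P&-R\\-R^\dagger&P\end{pmatrix}\ge0$ and use $X-iY=2|{\uparrow}\rangle\langle{\downarrow}|$.

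For 2, the required block matrix is a principal submatrix of the tensor product of the given ones.

For 3, try $P=\frac12(\mu I+xX)$. With primed Pauli matrices acting on the block index, twice the block matrix is $\mu+xX+sX'+pX'X-qY'Y$. It commutes with $X'X$. On the eigenspace $X'X=\pm1$, its least eigenvalue is

$$\mu\pm p-\sqrt{(s\pm x)^2+q^2}.$$

If $w^2+|w|\le1$, take $x=\mu p/s$. Both values vanish, because $\mu\ge p$ and $\mu^2(1-p^2/s^2)=s^2-p^2+q^2$. Otherwise $\mu=p+|q|$, and we take $x=s$. The lower sign gives zero. The upper sign gives a nonnegative value if $p(p+|q|)\ge s^2$, which is equivalent to $w^2+|w|\ge1$. ∎

*Proof of Theorem 1.* Lemma 1 bounds (A1) by $\prod_{k<t}\mu(w_k)$, which proves the upper bound on $C_\infty$.

For a feed-forward network, $W_t$ acts on the last input only. The other factors contribute $\operatorname{tr}R(w_k)=s(w_k)>0$, and the last contributes at most $\mu(w_0)$. To attain this value, use the qubit channels [15] whose Kraus operators in the $X$ eigenbasis are

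$$\begin{pmatrix}\cos\frac{\xi-\zeta}2&0\\0&\cos\frac{\xi+\zeta}2\end{pmatrix},\qquad\begin{pmatrix}0&\sin\frac{\xi+\zeta}2\\\sin\frac{\xi-\zeta}2&0\end{pmatrix}.$$

On input $|\phi\rangle$ they give $\langle X\rangle=\sin\xi\sin\zeta+\cos\xi\cos\zeta\cos\phi$ and $\langle Y\rangle=\cos\xi\sin\phi$. After maximising over $\zeta$, the last input contributes

$$\sqrt{s^2\sin^2\xi+p^2\cos^2\xi}+q\cos\xi .$$

This equals $\mu(w)$ at $\cos\xi=w\sqrt{(1-w^2)/(1-2w^2)}$ if $w^2+|w|\le1$, and at $\cos\xi=\operatorname{sign}w$ otherwise.

Finally, the diagonal entries of $R(w)$ in the $Y$ eigenbasis are $\frac12\kappa(w)e^{iy\theta(w)}$, where $y=\pm1$ and $\theta(w)=\arctan(q/s)$. Measure $Y$ on each input, store the last $n$ outcomes, and output the state with phase $\sum_{k\le n}\theta(w_k)y_{t-k}$. By (A1),

$$2C-1=\prod_{k\le n}\kappa(w_k)\prod_{k>n}s(w_k).$$

Now let $n\to\infty$. ∎

## Appendix B: Reduction to random signs

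From now on the filter is slow. Then $|w_k|\le O(\alpha)e^{-c_0\alpha k}$ for some $c_0>0$, and $\sum_kw_k^2=\alpha\|h\|^2+O(\alpha^2)$. Equation (1) follows from

$$\ln s=-\tfrac{\pi^2}6w^2+O(w^4),\qquad\ln(\kappa/s)=\tfrac12w^2+O(w^4),\qquad\ln(\mu/\kappa)=O(w^6).$$

In the *sign task*, input $t$ is the eigenstate of $Y$ with eigenvalue $y_t$, for independent uniform signs $y_t$. The label has phase $\chi_t=\sum_{k<t}w_ky_{t-k}$. Let $\ell_t$ be the mean infidelity of output $t$ in this task, and let $\ell(\mathcal N)$ be its long-run average. By Khintchine's inequality, $\mathbb E|\chi_t|^m=O(\alpha^{m/2})$ for each fixed $m$.

**Lemma 2.** *Uniformly over all QRNNs of all dimensions,*

$$\frac{C_\infty-C(\mathcal N)}{C_\infty-C_1}=(1+O(\alpha))\frac{4\,\ell(\mathcal N)}{\alpha\|h\|^2}+O(\sqrt\alpha).$$

*Proof.* Put $\tilde R(w)=\frac12\kappa(w)(I\cos w+iY\sin w)$. Replacing $R$ by $\tilde R$ on the right of (A1) gives $(1-2\ell_t)\prod_{k<t}\kappa(w_k)$. On $t$ qubits we have $\|\cdot\|_1^2\le2^t\|\cdot\|_2^2$. Writing $\kappa_k=\kappa(w_k)$ and so on, we get

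$$\Big\|\bigotimes_kR(w_k)-\bigotimes_k\tilde R(w_k)\Big\|_1^2\le\prod_k(\kappa_k^2+p_k^2)+\prod_k\kappa_k^2-2\prod_k\kappa_k^2\cos(\theta_k-w_k).$$

Since $\kappa\le1$, $p=O(w^2)$ and $\theta-w=O(w^3)$, the right side is $O(\sum_kw_k^4)=O(\alpha^3)$. Hence

$$2C(\mathcal N)-1=\Gamma(1-2\ell)+O(\alpha^{3/2}),\qquad\Gamma=\prod_k\kappa_k=1-O(\alpha).$$

Theorem 1 gives $2C_\infty-1=\Gamma+O(\alpha^5)$. Subtract and use (1). ∎

## Appendix C: Lower bounds on the gap

Choose coordinates in which the observability Gramian of the filter is $I$ and its controllability Gramian is $\Sigma=\operatorname{diag}(\sigma_i^2)$. Every minimal stable realisation admits such coordinates [12]. They satisfy

$$A+A^T=-cc^T,\qquad A\Sigma+\Sigma A^T=-uu^T,\qquad c^T\Sigma c=\|h\|^2.\tag{C1}$$

Let $a_1,\dots,a_r$ be bosonic annihilation operators. For $z\in\mathbb R^r$, let $\Pi_z$ project onto the coherent state of amplitude $z$. Two such states have overlap $e^{-|z-z'|^2/2}$.

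**Lemma 3.** *For $z\sim N(0,\Sigma/4)$, the state $\rho_G=\mathbb E\,\Pi_z$ is proportional to $e^{-H}$, where $H=\sum_i\varepsilon_ib_i^\dagger b_i$ and each annihilation operator $b_i$ is a real combination of $a_i$ and $a_i^\dagger$. Its eigenvalues are $\prod_i(1-\lambda_i)\lambda_i^{n_i}$, $n\in\mathbb N_0^r$.*

*Proof.* The state is a product of centred Gaussian states with uncorrelated quadratures of variances $(1+\sigma_i^2)/2$ and $1/2$. Squeezing makes both variances equal to $\frac12\sqrt{1+\sigma_i^2}$. By (2), this is $\frac12(1+\lambda_i)/(1-\lambda_i)$, the variance of the thermal state with ratio $\lambda_i$. ∎

Let $N(E)$ count the eigenvalues of $H$ up to $E$, with multiplicity. Comparing lattice points with volumes gives

$$\frac{E^r}{r!\prod_i\varepsilon_i}\le N(E)\le\frac{(E+\sum_i\varepsilon_i)^r}{r!\prod_i\varepsilon_i}.\tag{C2}$$

We write $E_d=(r!\,\varepsilon_1\cdots\varepsilon_rd)^{1/r}$.

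**Lemma 4** (Hayashi [9, Eqs. (30)–(32)]). *Assign to each member of a finite ensemble of pure states an arbitrary state on $\mathbb C^d$, and decode with one fixed channel. The mean fidelity is at most the sum of the $d$ largest eigenvalues of the ensemble's mean state.*

*Proof of the lower bounds on $\underline g_d$ in Theorems 2 and 3.* Fix $\tau>0$ and put $n=\lfloor\tau/\alpha\rfloor$. In the sign task, define

$$z_t=\tfrac12\sqrt\alpha\sum_{k<t}(I+\alpha A)^ku\,y_{t-k}.$$

Then $\chi_{t+j}=x_j+f_j$, where $x_j=2\sqrt\alpha\,c^T(I+\alpha A)^jz_t$ and $f_j$ depends only on signs after time $t$.

Condition on those later signs. The next $n$ outputs arise from the memory at time $t$ through a fixed channel. Their joint label is $\bigotimes_{j=1}^n|x_j\rangle$, up to a fixed unitary. The label projectors act on different qubits, so the joint infidelity is at most the sum of the individual infidelities. Lemma 4 now gives

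$$\sum_{j=1}^n\ell_{t+j}\ge\operatorname{tail}_d(\omega_t),\qquad\omega_t=\mathbb E\bigotimes_{j=1}^n|x_j\rangle\langle x_j|,$$

where $\operatorname{tail}_d$ is one minus the sum of the $d$ largest eigenvalues. As $t\to\infty$, $z_t$ converges in law to some $z$, and $\omega_t$ converges to a state $\omega$. Averaging over $t$ yields

$$n\,\ell(\mathcal N)\ge\operatorname{tail}_d(\omega).\tag{C3}$$

The right side does not depend on the network. We compute its limit as $\alpha\to0$. For independent copies $z^{(1)},\dots,z^{(m)}$ of $z$, with cyclic indices,

$$\operatorname{tr}\omega^m=\mathbb E\prod_{l=1}^mk_\alpha\big(z^{(l)}-z^{(l+1)}\big),\qquad k_\alpha(v)=\prod_{j=1}^n\cos\big(\sqrt\alpha\,c^T(I+\alpha A)^jv\big).$$

By the Lindeberg central limit theorem, $z$ tends in law to $N(0,\Sigma/4)$. The kernels are bounded by one and converge locally uniformly to $e^{-v^TGv/2}$, where by (C1)

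$$G=\int_0^\tau e^{xA^T}cc^Te^{xA}\,dx=I-e^{\tau A^T}e^{\tau A}.$$

Thus every $\operatorname{tr}\omega^m$ tends to $\operatorname{tr}(\rho')^m$, where $\rho'$ is the Gaussian mixture of real coherent states with covariance $G^{1/2}\Sigma G^{1/2}/4$.

The ordered eigenvalues converge as well. The $i$th is at most $1/i$, so any subsequential limit has the power sums of $\rho'$ for all $m\ge2$, by dominated convergence. These sums determine a decreasing nonnegative sequence. From (C3) and Lemma 2 we conclude that

$$\underline g_d\ge\frac{4\operatorname{tail}_d(\rho')}{\tau\|h\|^2}.\tag{C4}$$

Put $\delta=\|e^{\tau A}\|^2$. Since $(1-\delta)I\le G\le I$, the eigenvalues of $G^{1/2}\Sigma G^{1/2}$ lie between $(1-\delta)\sigma_i^2$ and $\sigma_i^2$. After an orthogonal change of modes, Lemma 3 applies to $\rho'$. By (2), its ratios satisfy $(1-\delta)\lambda_i\le\lambda_i'\le\lambda_i$.

For smoothing, $\|h\|^2=1/2$. Take $\tau=\frac12\ln(2d)$, so that $\delta=1/(2d)$. Then $\operatorname{tail}_d(\rho')=(\lambda_1')^d\ge\lambda^d/2$, and (C4) gives $\underline g_d\ge8\lambda^d/\ln(2d)$.

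In general, take $E=E_d+1$ and choose $\tau=O(\log d)$ with $\delta\le1/(2E)$. By (C2), more than $d$ eigenvalues of $\rho'$ are at least

$$e^{-E}(1-\delta)^{E/\min_i\varepsilon_i}\prod_i(1-\lambda_i)=\Omega(e^{-E_d}).$$

Hence $\underline g_d=\Omega(e^{-E_d}/\log d)$. ∎

## Appendix D: Networks that match the lower bounds

### 1. The slow limit of Box 1

Write $\mathcal D[V]\rho=V\rho V^\dagger-\frac12\{V^\dagger V,\rho\}$.

**Lemma 5.** *Fix $J,K,\mathcal L'$ on $\mathbb C^d$. If $\mathcal L=\mathcal D[J]+\mathcal D[K]+\mathcal L'$ has a unique stationary state $\rho$, then the network of Box 1 satisfies*

$$\lim_{\alpha\to0}\frac\ell\alpha=\operatorname{tr}(\rho J^\dagger J)-\operatorname{Re}\int_0^\infty h(\tau)\operatorname{tr}\big(Je^{\tau\mathcal L}[K,\rho]\big)\,d\tau+\frac{\|h\|^2}4 .$$

*Proof.* Up to a phase, $|\chi\rangle=\cos(\chi/2)e_0+\sin(\chi/2)e_1$. Let $\rho_{t-1}$ be the memory state given the earlier signs. Projecting the output onto the vector orthogonal to $|\chi_t\rangle$ and using the moment bounds for $\chi_t$ gives

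$$\ell_t=\alpha\,\mathbb E\operatorname{tr}(\rho_{t-1}J^\dagger J)-\sqrt\alpha\operatorname{Re}\mathbb E\big[\chi_t\operatorname{tr}(\rho_{t-1}J)\big]+\tfrac14\mathbb E\chi_t^2+O(\alpha^2).$$

Let $\Phi_\pm$ be the memory channels for $y=\pm1$. Then

$$\Phi=\tfrac12(\Phi_++\Phi_-)=\mathrm{id}+\alpha\mathcal L+O(\alpha^2),\qquad\Phi'=\tfrac12(\Phi_+-\Phi_-)=\sqrt\alpha\,[K,\cdot]+O(\alpha^{3/2}).$$

The time average $\rho^{(\alpha)}$ of $\mathbb E\rho_t$ is fixed by $\Phi$. Thus $\mathcal L\rho^{(\alpha)}=O(\alpha)$, and uniqueness gives $\rho^{(\alpha)}\to\rho$.

By independence of the signs, the time average of $\mathbb E[\chi_t\rho_{t-1}]$ is $\sum_{k\ge1}w_k\Phi^{k-1}\Phi'\rho^{(\alpha)}$. Divided by $\sqrt\alpha$, this tends to $\int_0^\infty h(\tau)e^{\tau\mathcal L}[K,\rho]\,d\tau$. Dominated convergence applies because $\Phi$ contracts the trace norm and $|w_k|\le O(\alpha)e^{-c_0\alpha k}$. ∎

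### 2. Exponential smoothing

*Proof of the upper bound in Theorem 2.* Use the operators in Box 1. The terms of $\mathcal D[J]+\mathcal D[K]$ that contain $b$ twice or $b^\dagger$ twice carry the factor $\lambda-(1-\lambda)^2/16$. This vanishes for $\lambda=9-4\sqrt5$, leaving

$$\mathcal L=\frac2{1-\lambda}\big(\mathcal D[b]+\lambda\mathcal D[b^\dagger]\big).$$

The state $\rho\propto\sum_{n<d}\lambda^n|n\rangle\langle n|$ is stationary. A faithful stationary state is unique when only scalars commute with the jump operators and their adjoints [16], as is the case here.

Let $Q=|d-1\rangle\langle d-1|$, and put

$$\eta=\operatorname{tr}\rho Q=\frac{(1-\lambda)\lambda^{d-1}}{1-\lambda^d},\qquad\nu=1-d\eta .$$

From $[b,b^\dagger]=I-dQ$, $Qb=0$ and $b\rho=\lambda\rho b$ we obtain

$$\operatorname{tr}(\rho bb^\dagger)=\frac\nu{1-\lambda},\qquad\operatorname{tr}(\rho J^\dagger J)=\frac\nu8,$$

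$$[b^\dagger-b,\rho]=(1-\lambda)(b^\dagger\rho+\rho b),\qquad\mathcal L^*b=-b-\frac{\lambda d}{1-\lambda}\,bQ .$$

Use the inner product $\langle U,V\rangle=\operatorname{tr}(U^\dagger\rho V)$. The maps $V\mapsto b^\dagger Vb$ and $V\mapsto\lambda bVb^\dagger$ are adjoint to each other, so $\mathcal L^*$ is self-adjoint. Its spectrum is nonpositive because it generates a bounded semigroup. It also preserves the span of the $|n-1\rangle\langle n|$. The integral in Lemma 5 therefore equals $\frac12(1-\lambda)f$, where $f=\langle b,(1-\mathcal L^*)^{-1}b\rangle$.

We have $\langle b,bQ\rangle=(d-1)\eta/\lambda$. The Cauchy–Schwarz inequality gives

$$(1-\lambda)f\ge\frac{(1-\lambda)\langle b,b\rangle^2}{\langle b,(1-\mathcal L^*)b\rangle}=\frac{\nu^2}{2\nu+d(d-1)\eta}\ge\frac{2\nu-d(d-1)\eta}4$$

for $d\ge2$. Lemmas 2 and 5 now give

$$\overline g_d\le1+\nu-4(1-\lambda)f\le1-\nu+d(d-1)\eta=d^2\eta .$$

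For $d=1$ the claim is trivial. ∎

### 3. General slow filters

For higher order, truncation need not preserve the thermal state. We restore it with a correction near the cutoff.

*Proof of the upper bound on $\overline g_d$ in Theorem 3.* On the full Fock space, set

$$J_0=\sum_ic_ia_i,\qquad K_0=\tfrac12\sum_iu_i(a_i^\dagger-a_i),\qquad F_0=\tfrac12\sum_{i,j}(A_{ij}-A_{ji})a_i^\dagger a_j,$$

and let $\mathcal L_0=[F_0,\cdot]+\mathcal D[J_0]+\mathcal D[K_0]$. By (C1),

$$\mathcal L_0^*a_i=\sum_jA_{ij}a_j,\qquad\mathcal L_0\Pi_z=\big[(Az)\cdot\nabla+\tfrac18(u\cdot\nabla)^2\big]\Pi_z .$$

The differential operator generates a diffusion with invariant law $N(0,\Sigma/4)$. Hence $\mathcal L_0\rho_G=0$. We use these identities only for matrix elements in the number basis of the $b_i$.

**Truncation.** Put $E=E_d-\sum_i\varepsilon_i$ with $d$ large. The memory is the subspace $H\le E$, whose dimension is at most $d$ by (C2). Let $J,K,F,\bar a_i$ be the compressions of $J_0,K_0,F_0,a_i$ to it, and let $\rho$ be the normalised compression of $\rho_G$. Put

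$$\mathcal L_1=[F,\cdot]+\mathcal D[J]+\mathcal D[K].$$

With $\varepsilon=\max_i\varepsilon_i$, let $S$ and $S'$ project onto $E-\varepsilon<H\le E$ and $E-2\varepsilon<H\le E$. Below, $\tilde O$ hides factors polynomial in $E$. In particular, $\operatorname{tr}(S'\rho)=\tilde O(e^{-E})$.

**Restoring stationarity.** Consider $\Delta=\mathcal L_1\rho$. Every intermediate index in $\langle m|\Delta|n\rangle$ is one ladder step from both $m$ and $n$. If either lies below the shell $S$, the truncation has no effect, and the element vanishes because $\mathcal L_0\rho_G=0$. So $\Delta=S\Delta S$.

Each row of $\Delta$ has $O(1)$ nonzero entries, each of size $O(Ee^{-E})$. The eigenvalues of $\rho$ on $S$ are $\Omega(e^{-E})$. Thus $\Delta\le\gamma S\rho$ for some positive $\gamma=O(E)$. Since $\Delta$ is traceless,

$$\rho_S=\frac{S\rho-\Delta/\gamma}{\operatorname{tr}(S\rho)}$$

is a state. Define the Lindblad generator

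$$\mathcal L_2V=\gamma\big[\operatorname{tr}(SV)\rho_S-\tfrac12\{S,V\}\big]+e^{-E}\big[\operatorname{tr}(V)\rho-V\big].$$

Then $\mathcal L_2\rho=-\Delta$, so $\rho$ is stationary for $\mathcal L=\mathcal L_1+\mathcal L_2$. It is unique, since the last term makes every traceless operator decay. We use Box 1 with $\mathcal L'=[F,\cdot]+\mathcal L_2$.

**The response.** In a matrix element of $\mathcal L_1^*\bar a_i$, every intermediate index is within two ladder steps of both outer indices. The adjoint of the first term of $\mathcal L_2$ also maps $\bar a_i$ to an operator supported on $S'$. Therefore

$$\mathcal L^*\bar a_i=\sum_jA_{ij}\bar a_j+S'B_iS'+B_i',\qquad\|B_i\|=\tilde O(1),\quad\|B_i'\|=\tilde O(e^{-E}).\tag{D1}$$

Put $V(\tau)=e^{\tau\mathcal L}[K,\rho]$. The Hermitian operator $\rho^{-1/2}[K,\rho]\rho^{-1/2}$ has norm $v=O(\sqrt E)$, because one ladder step changes the eigenvalue of $\rho$ by a bounded factor. The map $e^{\tau\mathcal L}$ is positive and fixes $\rho$, so

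$$-v\rho\le V(\tau)\le v\rho\qquad\text{for all }\tau\ge0.$$

It follows that $\|V(\tau)\|_1\le v$ and $\|S'V(\tau)S'\|_1\le v\operatorname{tr}(S'\rho)$.

By (D1), the vector $m_i(\tau)=\operatorname{tr}(\bar a_iV(\tau))$ obeys $\dot m=Am+\tilde O(e^{-E})$, uniformly in $\tau$. Moreover, $[\bar a_i,K]-u_i/2$ is supported on $S$ and has norm $O(E)$, so $m(0)=u/2+\tilde O(e^{-E})$. Since $A$ is stable, we get, uniformly in $\tau$,

$$\operatorname{tr}(JV(\tau))=c^Tm(\tau)=\tfrac12h(\tau)+\tilde O(e^{-E}).$$

Finally, $\operatorname{tr}(\rho J^\dagger J)$ differs by $\tilde O(e^{-E})$ from $\operatorname{tr}(\rho_GJ_0^\dagger J_0)=c^T\Sigma c/4=\|h\|^2/4$. The three terms in Lemma 5 thus add up to

$$\big(\tfrac14-\tfrac12+\tfrac14\big)\|h\|^2+\tilde O(e^{-E}).$$

By Lemma 2, $\overline g_d\le e^{-E_d+O(\log d)}$. Together with Appendix C, this proves Theorem 3. ∎

## Appendix E: Classical memory

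In the sign task, a classical memory is updated by stochastic matrices $M_\pm$. Put $M=\frac12(M_++M_-)$ and $M'=\frac12(M_+-M_-)$, so that $|M'_{ij}|\le M_{ij}$.

We work with the long-run time-averaged joint law of the memory state $Z$ before a step, the current sign $y_0$ and the earlier signs $y_{-k}$. The law of $Z$ is a row vector $\varpi$ with $\varpi M=\varpi$, and

$$\mathbb E\big[y_{-k}\mathbf 1_{Z=j}\big]=(\varpi M'M^{k-1})_j,\qquad k\ge1.\tag{E1}$$

**Lemma 6.** *For $0<\beta<1$, almost surely $\big|\mathbb E\big[\sum_{k\ge1}\beta^ky_{-k}\,\big|\,Z\big]\big|\le2(d-1)$.*

*Proof.* Restrict to the support of $\varpi$, which is closed under $M_\pm$. For $|x|<1$, the stochastic matrix

$$P_x=\beta(M+xM')+(1-\beta)\mathbf 1\varpi$$

has positive entries. Let $\varpi(x)$ be its stationary law, so that $\varpi(0)=\varpi$. Differentiating the stationarity equation gives $\varpi'(0)=\beta\varpi M'(I-\beta M)^{-1}$. By (E1), the conditional expectation at $Z=j$ is $\varpi_j'(0)/\varpi_j$.

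The Markov chain tree theorem [5] states that $\varpi_j(x)=T_j/\sum_iT_i$. Here $T_j$ sums, over spanning trees directed towards $j$, the product of the transition probabilities on the edges. Each product has at most $d-1$ factors. At $x=0$, each factor has logarithmic derivative of modulus at most one. The numerator and denominator thus contribute at most $d-1$ each. ∎

*Proof of Theorem 4.* Let $\chi=w_0y_0+\chi'$ with $\chi'=\sum_{k\ge1}w_ky_{-k}$, and put $V=\mathbb E\big[\mathbb E(\chi'|Z)^2\big]$. The output state depends only on $(Z,y_0)$, so

$$1-2\ell\le\mathbb E\big|\mathbb E(e^{i\chi}|Z,y_0)\big|.$$

Let $m_1,m_2$ be the first two conditional moments of $\chi$. Expand $e^{i\chi}$ to second order, with mean error $O(\alpha^{3/2})$, and use

$$|1+im_1-m_2/2|\le1-\tfrac12(m_2-m_1^2)+\tfrac18m_2^2 .$$

This gives $4\ell\ge\mathbb E\chi'^2-V-O(\alpha^{3/2})$. Conversely, a network that measures $Y$ and outputs the phase $\mathbb E(\chi|Z,y_0)$ has $4\ell\le\mathbb E\chi'^2-V$. By Lemma 2, the best fraction of the gain for given $M_\pm$ and initial law is

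$$\frac V{\alpha\|h\|^2}+O(\sqrt\alpha).\tag{E2}$$

For smoothing, Lemma 6 with $\beta=1-\alpha$ gives $V\le4\alpha^2(d-1)^2$. This is the stated upper bound.

For a general slow filter, approximate $h$ in $L^2(0,\infty)$ by a finite sum $\tilde h(\tau)=\sum_{j\ge1}x_je^{-j\tau}$. Such sums are dense by the Weierstrass theorem. Apply Lemma 6 with $\beta=1-j\alpha$ to each term, and bound the remainder by its $L^2$ norm:

$$\sqrt{V/\alpha}\le\|h-\tilde h\|+o(1)+2d\sqrt\alpha\sum_j|x_j| .$$

If $d\sqrt\alpha\to0$, then $V/\alpha\to0$, because $\|h-\tilde h\|$ can be made arbitrarily small.

For the lower bound, let $d\ge2$ and $\beta=1-\alpha$. Take a counter on $\{1,\dots,d\}$ that adds $y$ unless this would leave the range. Then $M$ is symmetric with eigenvalues $\cos(\pi j/d)$, $0\le j<d$, so its spectral gap is at least $4/d^2$. The law $\varpi$ is uniform.

The function $f(j)=j-(d+1)/2$ has mean zero and $\|f\|_\varpi^2=(d^2-1)/12$. Also $\varpi M'=\frac2df^T(I-M)$. By (E1) and the spectral theorem,

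$$\mathbb E[\chi'f(Z)]=2\alpha\beta\big\langle f,(I-M)(I-\beta M)^{-1}f\big\rangle_\varpi\ge\frac{2\alpha\beta\|f\|_\varpi^2}{1+\alpha d^2/4}.$$

The Cauchy–Schwarz inequality gives

$$V\ge\frac{\alpha^2\beta^2(d^2-1)}{3(1+\alpha d^2/4)^2},$$

and (E2) completes the proof. ∎
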